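\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem*{thm}{Theorem}
\newtheorem*{lem}{Lemma}
\newtheorem*{prop}{Proposition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\newcommand{\ep}{\varepsilon}
\newcommand{\dt}{\Delta t}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\phi}{\varphi}
\numberwithin{equation}{section}

\title{A short proof of the small-noise expansions for symmetrized
importance samplers of discretized SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leach, Lin and Morzfeld showed by formal asymptotics that two importance
samplers for discretized stochastic differential equations (SDEs) have
relative weight variance $O(\ep)$ at noise level $\ep$, and $O(\ep^2)$ after
symmetrization. We derive all four expansions from a telescoping sum and
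Taylor's theorem in one variable. The hypotheses are theirs: a fixed time
grid, and optimal paths that are unique, nondegenerate and smooth in the
starting point. The expansions hold rigorously once an event of
exponentially small probability is excluded. We also compute the
contribution of that event, which formal asymptotics omit. It is negligible
under explicit growth conditions, but in general it can be infinite.
\end{abstract}

\section{Introduction}

Suppose that a solution of the SDE
\begin{equation}
  dX_t=f(X_t)\,dt+\sqrt{\ep}\,\sigma\,dB_t,\qquad X_t\in\R^D,
\end{equation}
is observed once, with a small error, and that we wish to draw paths from
the resulting conditional law. This is the basic step of a particle filter.
An importance sampler draws paths from a more convenient law and corrects
the discrepancy with weights. It is efficient when the weights are nearly
constant.

Leach, Lin and Morzfeld \cite{LLM} analyzed two such samplers in discrete
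time. The \emph{linear map} (LM) uses the gaussian approximation about the
most likely path. The \emph{dynamic linear map} (DLM), a relative of the
method of Vanden-Eijnden and Weare \cite{VW}, recomputes that approximation
after each step. The main result of \cite{LLM} is that, for unique and smooth
optimal paths, the formal expansion of the relative weight variance begins
at order $\ep$ for both samplers, and at order $\ep^2$ after an antithetic
symmetrization.

The symmetrization and the two statements about LM are due to Goodman, Lin
and Morzfeld \cite{GLM}. Antithetic sampling goes back to \cite{HM}, and
Geweke \cite{Ge} showed that it can gain an order for concentrated
posteriors. Rigorous results for unsymmetrized Laplace proposals, such as LM,
are given in \cite{SSW,EGRS}. In particular, \cite{EGRS} obtains the rate
$O(\ep)$ under a gaussian tail bound, and without that bound studies the
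effective sample size on an event of high probability. For the two statements
about DLM, the only derivation we know is that of \cite{LLM}. It applies
Laplace asymptotics to each transition density, which is an integral over
the remaining path, expanded about a point that depends on the earlier noise.
It then multiplies these expansions, expands the map from noise to path, and
applies a variance lemma.

Our proof needs none of these steps. We show that DLM solves the implicit
sampling equation of \cite{CMT} on the whole path space, up to a cubic error,
just as LM does. For any sampler with this property, the weight is a smooth
function of $\delta=\sqrt\ep$ that equals $1$ at $\delta=0$, and
symmetrization takes its even part in $\delta$. The four expansions follow
together.

The ingredients are classical. Telescoping a value function is the
verification argument of dynamic programming, used in importance sampling
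in, e.g., \cite{DW,VW}. The cancellation of odd terms is the idea of
\cite{GLM}, and splitting off a ball around the minimizer is standard in
Laplace's method (see, e.g., \cite{SSW}). Our contribution is the reduction
of DLM to the same short calculation as LM, with controlled remainders.

\paragraph{Paper organization.}
Section~\ref{sec:statement} defines the samplers and states the theorem.
Section~\ref{sec:background} recalls the formulas for the weights, and
Section~\ref{sec:proof} contains the proof. Section~\ref{sec:examples}, which
the proof does not use, gives growth conditions and examples.
Section~\ref{sec:conclusion} discusses the scope of the argument.

\section{Problem statement and summary of results}\label{sec:statement}

Fix $N\geq1$, $\dt>0$, $\sigma>0$ and $x_0\in\R^D$. The model is
\[
  X_{n+1}=X_n+\dt\,\tilde f(X_n)+\sqrt{\ep\dt}\,\sigma\,\xi_n,\qquad X_0=x_0,
\]
with independent standard gaussians $\xi_n$, and the likelihood of the
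observation is $e^{-g(X_N)/\ep}$. The discrete drift $\tilde f$ (equal to $f$
for Euler's scheme) and the function $g$ are smooth, and $g\geq0$. Put
\begin{equation}
  \ell(x,y)=\frac{|y-x-\dt\,\tilde f(x)|^2}{2\sigma^2\dt},\qquad
  F_n(x_{n+1:N}\,|\,x_n)=\sum_{k=n}^{N-1}\ell(x_k,x_{k+1})+g(x_N).
\end{equation}
The target density on $\R^{ND}$ is $p\propto e^{-F/\ep}$, where
$F=F_0(\cdot\,|\,x_0)$. We make the assumptions of \cite{LLM}. The second
spells out the standing assumption made there, that the transition densities
of DLM exist everywhere and are smooth.
\begin{itemize}
\item[(A1)] $F$ has a unique global minimizer $\phi$, and
  $H=\nabla^2F(\phi)$ is positive definite.
\item[(A2)] (For DLM only.) For all $0\leq n<N$ and $x\in\R^D$, the function
  $F_n(\cdot\,|\,x)$ has a unique global minimizer, with positive definite
  Hessian $H_n(x)$. The first point $m_n(x)$ of this optimal path and the
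  first $D\times D$ block $(H_n(x)^{-1})_{1,1}$ are smooth in $x$.
\end{itemize}

Both samplers return $X=h(\sqrt\ep\,\xi)$, where $\xi$ is a standard gaussian
in $\R^{ND}$ and the map $h$ does not depend on $\ep$:
\begin{align}
  \text{LM:}\quad & h(\eta)=\phi+A\eta, \label{eq:LM}\\
  \text{DLM:}\quad & h(\eta_0,\dots,\eta_{N-1})=x_{1:N},\qquad
     x_{n+1}=m_n(x_n)+A_n(x_n)\eta_n. \label{eq:DLM}
\end{align}
Here $A$ and $A_n$ are square matrices with $AA^T=H^{-1}$ and
$A_nA_n^T=(H_n^{-1})_{1,1}$, and $A_n$ is smooth in $x$ (e.g., the Cholesky
factor). If $q$ is the density of $X$, the weight is $W\propto p(X)/q(X)$. We
scale it so that $W=1$ when $\xi=0$.

The symmetrized sampler computes the paths $X^\pm$ and weights $W^\pm$ that
belong to $\pm\xi$. It returns $X^\pm$ with probability $W^\pm/(W^++W^-)$,
and in either case assigns the weight $W_s=(W^++W^-)/2$. The relative
variances are
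\[
  Q=\frac{\Var[W]}{\E[W]^2},\qquad Q_s=\frac{\Var[W_s]}{\E[W_s]^2}.
\]
Given $r>0$, let $\Omega$ be the event $\{\sqrt\ep\,|\xi|\leq r\}$. We write
$Q^\Omega$ and $Q_s^\Omega$ for the same ratios with all moments conditioned
on $\Omega$, and we define the tail terms
\[
  \Lambda=\E[W^2;\Omega^c],\qquad \Lambda_s=\E[W_s^2;\Omega^c],
\]
which may be infinite.

\begin{thm}
Consider LM under {\rm(A1)}, or DLM under {\rm(A1)} and {\rm(A2)}. For fixed
$\xi$ we have $W=1+\ep^{1/2}w_1(\xi)+\ep\,w_2(\xi)+O(\ep^{3/2})$, where $w_1$
and $w_2$ are polynomials. For each sufficiently small $r>0$ there is a
$c>0$ such that, as $\ep\to0$, $\Prob(\Omega^c)=O(e^{-c/\ep})$ and the
following hold.
\begin{itemize}
\item[(a)] The conditional relative variances satisfy
\[
  Q^\Omega=\ep\Var[w_1]+O(\ep^2),\qquad
  Q_s^\Omega=\ep^2\Var[w_2]+O(\ep^3).
\]
\item[(b)] We have $\Lambda/2\leq\Lambda_s\leq\Lambda$, and
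\begin{align*}
  Q&=Q^\Omega+(1+O(\ep))\,\Lambda+O(e^{-c/\ep}),\\
  Q_s&=Q_s^\Omega+(1+O(\ep))\,\Lambda_s+O(e^{-c/\ep}).
\end{align*}
Thus $Q=O(\ep)$ if and only if $\Lambda=O(\ep)$, and $Q_s=O(\ep^2)$ if and
only if $\Lambda=O(\ep^2)$.
\end{itemize}
\end{thm}

Part (a) gives the four scalings of \cite{LLM}:
\begin{center}
\begin{tabular}{l|cc}
  Sampler & Plain & Symmetrized\\\hline
  Linear map & $O(\ep)$ & $O(\ep^2)$\\
  Dynamic linear map & $O(\ep)$ & $O(\ep^2)$
\end{tabular}
\end{center}

\paragraph{Notes.}
\begin{enumerate}
\item The formal expansions of \cite{LLM} integrate Taylor coefficients at
  the optimal path against a gaussian, so they see only a neighborhood of
  that path. Part (a) is their rigorous form and uses no additional
  hypothesis. Read as a claim about the unconditioned $Q$ and $Q_s$ under
  (A1) and (A2) alone, the table is false (Section~\ref{sec:BM}). Part (b)
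  says exactly when it is true.
\item The arXiv version of \cite{LLM} gives the remainder for the symmetrized
  samplers as $O(\ep^4)$. An example in Section~\ref{sec:BM} shows that
  $O(\ep^3)$ cannot be improved.
\end{enumerate}

\section{Background}\label{sec:background}

\subsection{Weights of a map}

Both maps $h$ are diffeomorphisms of $\R^{ND}$; for DLM, solve \eqref{eq:DLM}
for $\eta_n$. Both satisfy $h(0)=\phi$; for DLM, this is because every tail of
an optimal path is optimal. The change of variables formula reads
$q(h(\eta))\,|\det h'(\eta)|\propto e^{-|\eta|^2/(2\ep)}$. Hence, with
$\eta=\sqrt\ep\,\xi$,
\begin{equation}\label{eq:W}
  W=J(\eta)\,e^{-R(\eta)/\ep},\qquad
  J(\eta)=\frac{\det h'(\eta)}{\det h'(0)},\qquad
  R(\eta)=F(h(\eta))-F(\phi)-\tfrac12|\eta|^2 .
\end{equation}
The functions $J$ and $R$ are smooth and independent of $\ep$. For DLM, both
$p$ and $q$ are Markov, so $W$ is proportional to the product of incremental
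weights used in \cite{LLM}. The implicit sampling equation \cite{CMT} is
$R=0$.

\subsection{Symmetrized weights}

Let $X_s$ be the output of the symmetrized sampler. Since $\xi$ and $-\xi$
have the same law, every bounded measurable $\psi$ satisfies
\[
  \E[W_s\,\psi(X_s)]=\tfrac12\E[W^+\psi(X^+)+W^-\psi(X^-)]=\E[W\psi(X)].
\]
So symmetrization preserves the target. As observed in \cite{GLM}, the
moments of $W_s$ can be computed from the gaussian law of $\xi$, since $W_s$
does not depend on which path is returned.

\section{Dynamic linear map and its symmetrization}\label{sec:proof}

\subsection{A telescoping sum}

\begin{lem}
For both LM and DLM, $R(\eta)=O(|\eta|^3)$ as $\eta\to0$.
\end{lem}

\begin{proof}
For LM this is Taylor's theorem, since $\nabla F(\phi)=0$ and $A^THA=I$.

For DLM, let $u_n(x)=\min F_n(\cdot\,|\,x)$ and $u_N=g$. Optimal paths are
obtained by composing the maps $m_k$, so they and the $u_n$ are smooth in the
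starting point. Fix $n$ and $x$, and let $\Phi(y)$ be the path that has
$x_{n+1}=y$ and continues optimally. The function
\begin{equation}\label{eq:G}
  G(y):=F_n(\Phi(y)\,|\,x)=\ell(x,y)+u_{n+1}(y)
\end{equation}
has minimum $u_n(x)$, attained at $m=m_n(x)$. As $\Phi(y)$ is optimal in every
block but the first,
\[
  \nabla F_n(\Phi(y)\,|\,x)=\begin{pmatrix}\nabla G(y)\\0\end{pmatrix},
  \qquad\text{and so}\qquad
  \Phi'(m)=H_n^{-1}\begin{pmatrix}\nabla^2G(m)\\0\end{pmatrix}
\]
by differentiation at $y=m$. The first block of the last equation is
$I=A_nA_n^T\,\nabla^2G(m)$, that is,
\begin{equation}\label{eq:hess}
  A_n^T\,\nabla^2G(m)\,A_n=I .
\end{equation}
Taylor's theorem for $G$ at $m$ now gives, along the path \eqref{eq:DLM},
\begin{equation}\label{eq:step}
  \ell(x_n,x_{n+1})+u_{n+1}(x_{n+1})-u_n(x_n)
  =\tfrac12|\eta_n|^2+O(|\eta_n|^3).
\end{equation}
The error is uniform for small $\eta$, since $x_n$ then stays in a compact
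set. Summed over $n$, the left sides telescope to $F(h(\eta))-F(\phi)$.
\end{proof}

From here on, the two samplers are treated together.

\subsection{Small-noise analysis and symmetrization}

\begin{proof}[Proof of (a)]
By the Lemma, $R(\eta)=\eta^TB(\eta)\eta$, where
$B(\eta)=\int_0^1(1-t)\nabla^2R(t\eta)\,dt$ is smooth and $B(0)=0$. The weight
\eqref{eq:W} is therefore the value at $\delta=\sqrt\ep$ of
\[
  w(\delta,\xi)=J(\delta\xi)\exp\big(-\xi^TB(\delta\xi)\,\xi\big).
\]
This function is smooth for all real $\delta$, and
\begin{equation}\label{eq:key}
  w(0,\xi)=1,\qquad w(\delta,-\xi)=w(-\delta,\xi).
\end{equation}
So $W_s$ is the even part of $w$ in $\delta$, and $W-W_s$ is the odd part.

The derivative $\partial_\delta^kw$ is the same exponential times a polynomial
in $\xi$ of degree at most $3k$, whose coefficients are smooth functions of
$\delta\xi$. In particular $w_k(\xi):=\partial_\delta^kw(0,\xi)/k!$ is a
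polynomial. Take $r$ so small that $\|B(\eta)\|\leq1/8$ for $|\eta|\leq r$.
Then
\[
  |\partial_\delta^kw|\leq M(\xi):=C(1+|\xi|)^{12}e^{|\xi|^2/8}
  \qquad\text{for }k\leq4,\ |\delta\xi|\leq r,
\]
and $\E[M^2]<\infty$. By Taylor's theorem in $\delta$, on $\Omega$ we have
\begin{equation}\label{eq:evenodd}
  |W_s-1-\ep\,w_2|\leq\ep^2M,\qquad |W-W_s-\ep^{1/2}w_1|\leq\ep^{3/2}M .
\end{equation}

It remains to take moments. Markov's inequality gives
$\Prob(\Omega^c)\leq e^{-r^2/(4\ep)}\E[e^{|\xi|^2/4}]$. Hence
$\E[M^2|\Omega]$ stays bounded and, by Cauchy--Schwarz, conditioning on
$\Omega$ changes the mean of any fixed polynomial by an exponentially small
amount. The conditional law of $\xi$ is symmetric, so the odd function
$W-W_s$ has mean zero and is uncorrelated with the even function $W_s$. Thus
\eqref{eq:evenodd} yields
\begin{align*}
  \E[W|\Omega]&=\E[W_s|\Omega]=1+O(\ep),\\
  \Var[W_s|\Omega]&=\ep^2\Var[w_2]+O(\ep^3),\\
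  \Var[W|\Omega]&=\Var[W_s|\Omega]+\ep\E[w_1^2]+O(\ep^2).
\end{align*}
Finally, $w_1$ is odd by \eqref{eq:key}, so $\E[w_1^2]=\Var[w_1]$.
\end{proof}

This proves the expansions of \cite{LLM}. We now account for the event that
they leave out.

\subsection{The tail term}

\begin{proof}[Proof of (b)]
Since $g\geq0$, the function $e^{-F}$ is bounded by a constant times a product
of gaussian transition densities, and so is integrable. Also, a bound on $F$
bounds $x_1,\dots,x_N$ in turn, so $F$ has compact sublevel sets. By (A1)
there is then an $a>0$ with $F-F(\phi)\geq a$ outside the neighborhood
$U=h(\{|\eta|\leq r\})$ of $\phi$. For $\ep\leq1$, \eqref{eq:W} gives
\[
  \E[W;\Omega^c]
  =\frac{(2\pi\ep)^{-ND/2}}{|\det h'(0)|}\int_{U^c}e^{-(F-F(\phi))/\ep}\,dx
  \leq C\ep^{-ND/2}e^{-a(1/\ep-1)}\int e^{-(F-F(\phi))}\,dx .
\]
This is exponentially small, as is $\Prob(\Omega^c)$. Using the conditional
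moments found above, we get
\[
  1+Q=\frac{\Prob(\Omega)\E[W^2|\Omega]+\Lambda}
           {\big(\Prob(\Omega)\E[W|\Omega]+\E[W;\Omega^c]\big)^2}
     =1+Q^\Omega+(1+O(\ep))\Lambda+O(e^{-c/\ep}).
\]
The same computation applies to $W_s$, because
$\E[W_s;\Omega^c]=\E[W;\Omega^c]$. Lastly,
$\Lambda_s=\frac12\Lambda+\frac12\E[W^+W^-;\Omega^c]$ lies between $\Lambda/2$
and $\Lambda$, by positivity and Cauchy--Schwarz.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Problems with a negligible tail}

\begin{prop}
In the setting of the Theorem, suppose that one of the following holds.
\begin{itemize}
\item[(i)] The sampler is LM, and there is a $\theta>1/2$ such that
  $F(x)-F(\phi)\geq\frac\theta2(x-\phi)^TH(x-\phi)$ for all $x$.
\item[(ii)] The sampler is DLM, and there are constants
  $0<\alpha\leq\beta<2\alpha$ such that
  $\alpha I\leq I+\sigma^2\dt\,\nabla^2u_n\leq\beta I$ on $\R^D$ for
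  $1\leq n\leq N$.
\end{itemize}
Then $\Lambda$ is exponentially small in $1/\ep$, so the expansions in
{\rm(a)} hold for $Q$ and $Q_s$ themselves.
\end{prop}

For instance, (ii) holds if $\|\nabla^2u_n\|\leq K$ for all $n$ and
$3\sigma^2K\dt<1$.

\begin{proof}
We claim that in both cases $J$ is bounded and
$F(h(\eta))-F(\phi)\geq\theta|\eta|^2/2$ for some $\theta>1/2$. In case (i)
this is immediate. In case (ii), put $\tau=\sigma^2\dt$. The function
\eqref{eq:G} satisfies $\alpha I\leq\tau\nabla^2G\leq\beta I$, so
\eqref{eq:hess} gives $\alpha|A_nv|^2\leq\tau|v|^2\leq\beta|A_nv|^2$ for all
$v$. The first inequality bounds $J$, since $h'$ is block triangular with
diagonal blocks $A_n(x_n)$. By the second, the left side of \eqref{eq:step} is
at least $\alpha|A_n\eta_n|^2/(2\tau)\geq(\alpha/\beta)|\eta_n|^2/2$. Summing
proves the claim with $\theta=\alpha/\beta$.

By \eqref{eq:W}, it follows that
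$W^2e^{-|\xi|^2/2}\leq Ce^{-(\theta-1/2)|\xi|^2}$. The integral of this bound
over $|\xi|>r/\sqrt\ep$ is exponentially small.
\end{proof}

\subsection{Examples with Brownian motion}\label{sec:BM}

Take $D=1$, $\tilde f=0$, $\sigma=1$, $x_0=0$ and $N\dt=1$. In both examples
$g$ is convex and even. Each $F_n$ is then strongly convex, so (A1) and (A2)
hold, the latter by the implicit function theorem. Moreover $\phi=0$ and $W$
is even in $\xi$, so $Q_s=Q$.

\paragraph{Infinite variance.}
Let $g(x)=2\sqrt{1+x^2}-2$, so that $0<g''\leq2=g''(0)$. Under LM we have
$X_N\sim\mathcal N(0,\ep/3)$ and $W=\exp\big((X_N^2-g(X_N))/\ep\big)$. Hence
\[
  \E[W^2]=\sqrt{\frac{3}{2\pi\ep}}
  \int_\R\exp\Big(\frac{x^2/2-2g(x)}{\ep}\Big)\,dx=\infty
\]
for every $\ep$ and $N$. When $N=1$, DLM coincides with LM, and all four
samplers have infinite variance.

With more steps, DLM does better. The minimizer of \eqref{eq:G} satisfies
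$m+\dt\,u_{n+1}'(m)=x$, and $u_n'(x)=u_{n+1}'(m)$. Therefore
$u_n''(x)=u_{n+1}''(m)/(1+\dt\,u_{n+1}''(m))$, which lies in $[0,2]$ by
backward induction. For $N\geq3$, condition (ii) holds with $\alpha=1$ and
$\beta=1+2/N$. So DLM has $Q=O(\ep)$ and $Q_s=O(\ep^2)$, while both remain
infinite for LM.

\paragraph{Sharpness of the remainder.}
Let $N=1$ and $g(x)=x^4$. Condition (i) holds with $\theta=1$, and
$W_s=e^{-\ep Y}$ with $Y=\xi^4$. The first three moments of $Y$ are $3$, $105$
and $10395$, so its second and third cumulants are $96$ and $9504$. Expanding
$\log(1+Q_s)=\log\E[e^{-2\ep Y}]-2\log\E[e^{-\ep Y}]$ gives
\[
  Q_s=96\,\ep^2-9504\,\ep^3+O(\ep^4).
\]

\section{Concluding discussion}\label{sec:conclusion}

The proof of part (a) uses only that the path is the image of
$\sqrt\ep\,\xi$ under a fixed diffeomorphism $h$ with
$F(h(\eta))=F(\phi)+|\eta|^2/2+O(|\eta|^3)$. It therefore applies to any
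sampler of this form. Two questions lie outside its scope.
\begin{enumerate}
\item \emph{Continuous time.} Our constants may depend on $N$ and $\dt$. We
  have not treated the limit $\dt\to0$, for which \cite{LLM} sketches a
  separate argument for unsymmetrized DLM in the scalar case.
\item \emph{Competing optimal paths.} If $F$ has several global minimizers,
  the target need not concentrate near one path, and an expansion about a
  single $\phi$ no longer describes the variance.
\end{enumerate}

\end{document}
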